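# Simulating Cache Coherence in Distributed Shared Memory Costs as Much per Call as Mutual Exclusion

Claude

*Autonomous unpublished manuscript*

We study blocking algorithms for $N$ asynchronous processes in the *cache-coherent* (CC) and *distributed shared memory* (DSM) models. We count *remote memory references* (RMRs) per procedure call. Caches are invalidation-based and empty when a call begins, and the number and size of variables are unrestricted. For every set of deterministic single-variable primitives that includes reads and writes, we show that the optimal overhead of simulating CC in DSM equals, up to constant factors, the RMR complexity of mutual exclusion in DSM.

One problem attains this overhead for all such primitives: waiting until either of two signals is issued. It takes three RMRs per call in the CC model. In the DSM model with reads, writes and Compare-And-Swap, it takes $\Theta(\log N)$ RMRs deterministically, and $\Theta(\log N/\log\log N)$ expected RMRs against an adaptive adversary. To our knowledge, no separation of these models was known for a problem in which waiters block, and so can be made to help one another before they leave.

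**Categories and Subject Descriptors:** B.3.2 [Memory Structures]: Shared memory; F.1.2 [Modes of Computation]: Parallelism and concurrency.

**General Terms:** Algorithms, theory.

## 1 Introduction

A process that waits for an event in a multiprocessor usually does so by rereading memory. In the CC model this is cheap, because the hardware records who has a copy of each variable and invalidates the copies when the variable changes. In the DSM model a process can spin for free only on its own memory module. The algorithm must therefore keep track of the waiters and notify them. We ask how many RMRs this bookkeeping costs.

Two known results show that it is not free. Danek and Hadzilacos [4] separated the models using group mutual exclusion, whose specification includes a form of wait-freedom. Golab [8] asked whether the models differ once wait-freedom is dropped, and proved that they do, even in amortized complexity. In his *signaling problem*, waiters poll for a signal and may stop forever between two polls. The signaler therefore cannot count on any help from them.

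Golab identifies this freedom to stop as a key ingredient of his proof. He also shows that the *blocking* version of his problem, in which a waiter stays inside its call until the signal arrives, costs $O(1)$ RMRs in both models. This leaves two questions. Does any separation remain when waiters block, and can be made to do arbitrary work before they return? If so, how large can it be?

Mutual exclusion seems an unlikely source of answers, since for the usual primitives its complexity is the same in the two models. We show that this complexity is nevertheless exactly the size of the gap between them.

**Summary of contributions.** We consider the *two-signal problem*, in which each waiter blocks until either a public signal or its own private signal is issued. The private signal can represent a timeout or a cancellation. Our main result (Theorem 7.2) is that the following quantities agree up to absolute constant factors, for every set of primitives allowed in Section 2:

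1. the worst-case RMRs per passage of starvation-free mutual exclusion in DSM;
2. the worst-case RMRs per call of the two-signal problem in DSM;
3. the per-call overhead of the best blocking simulation of CC in DSM, where each simulated call starts with an empty cache.

The two-signal problem costs $O(1)$ RMRs in CC, so under this measure no problem separates the models by an asymptotically larger factor. For specific primitives its complexity is as follows.

| Primitives | CC | DSM |
|---|---|---|
| Reads and writes, with or without Compare-And-Swap (CAS) | $O(1)$ | $\Theta(\log N)$ |
| The same, randomized without error, adaptive adversary | $O(1)$ | $\Theta(\log N/\log\log N)$ expected |
| Reads, writes, and Fetch-And-Store or Fetch-And-Increment | $O(1)$ | $O(1)$ |

The main step is a reduction that extracts a lock from any DSM solution of the two-signal problem.

We add two results for deterministic read/write algorithms. First, suppose that each process makes one call and the public signaler may spend $f$ RMRs. Then the other participants still need $\Omega(\log(N/f))$ RMRs on average, and this is tight. Second, spinning on a single variable can be simulated with constant overhead, so the second signal is essential.

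**Road map.** Section 2 defines the model and Section 3 reviews earlier work. Section 4 specifies the problem, and Section 5 solves it in the CC model. Section 6 gives the reduction and Section 7 the matching simulation. Section 8 proves the two additional results. Section 9 discusses the cost measure, and Section 10 concludes.

## 2 Model

**Processes and steps.** There are $N\ge 3$ asynchronous processes, each owning a memory module. We place no limit on the number or size of variables. A *primitive* is a deterministic atomic operation on one variable. We write $\Pi$ for a set of primitives, and always assume that it includes reads and writes, applicable to every variable. A *step* applies one primitive and performs some private computation. Algorithms are deterministic unless stated otherwise.

**Histories.** A process calls procedures one at a time. It takes no steps between calls and need never call again. A *history* is a sequence of invocations, steps and responses. It is *fair* if every call returns or takes infinitely many steps. A process *participates* if it invokes a call.

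**Remote memory references.** In the DSM model a step is *remote*, and costs one RMR, if its variable lies outside the module of the process taking the step.

In the CC model, a step by $p$ on $x$ is a *hit* in either of two cases:

- The step does not change $x$, $p$ accessed $x$ earlier in the same call, and no other process has changed $x$ since.
- Process $p$ changed $x$ earlier in the same call, and no other process has accessed $x$ since.

Any other step is a *miss* and costs one RMR. Starting from an empty cache, this charges no more than the usual write-through and write-back invalidation protocols. Our CC upper bound also holds under those protocols.

**Definition 2.1.** Algorithm $\mathcal A'$ *simulates $\mathcal A$ with overhead $\rho$* if for every history $H'$ of $\mathcal A'$ there is a history $H$ of $\mathcal A$ such that:

1. $H$ and $H'$ have the same sequence of invocations and responses;
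2. $H$ is fair if $H'$ is fair;
3. a call with $r$ misses in $H$ incurs at most $\rho(r+1)$ DSM RMRs in $H'$.

Let $\rho_\Pi(N)$ be the least integer overhead with which every $N$-process algorithm using $\Pi$ can be simulated by one using $\Pi$.

**Locks.** A *lock* has procedures `Acquire` and `Release`, which each process calls alternately. One call of each is a *passage*. At most one process at a time may be between the end of `Acquire` and the start of `Release`. We require starvation-freedom: in a fair history in which each completed `Acquire` is followed by a `Release`, every call returns. Let $\lambda_\Pi(N)$ be the optimal worst-case number of DSM RMRs per passage using $\Pi$.

**Randomization.** A randomized algorithm must be correct for all coin outcomes. Coin tosses are separate local steps. An *adaptive adversary* chooses the calls and the schedule, knowing the whole past. The expected RMR complexity is at most $m$ if, for every such adversary, every process $p$ and every $k$, the $k$-th call of $p$ incurs at most $m$ RMRs in expectation. A call that is never made costs zero.

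## 3 Related Work

The closest work is Golab's [8]. Besides his amortized separation, he shows that a signaler facing $W$ polling waiters needs $\Omega(W)$ RMRs in the worst case. That bound, like the linear bound of [4], comes from one process having to notify many others unaided. Blocked waiters can pass a notification along a chain, so those arguments do not apply here. Golab also closes his amortized gap using a constant-RMR lock built from stronger primitives. Our reduction shows that for the per-call gap such a lock is necessary.

Transformations from CC to DSM are known for particular classes of locks [2, 14]. A signal with a single waiter costs $O(1)$ RMRs in DSM [8, 13]. Eghbali and Woelfel [5] prove that abortable leader election from registers needs $\Omega(\log N/\log\log N)$ RMRs. Their bound requires wait-free aborts and holds in both models.

We use the following published results, all for the DSM model.

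- **F1** [15]. There is a read/write lock with $O(\log N)$ RMRs per passage. It is a binary tree of two-sided locks. Each of these costs $O(1)$ RMRs, and each side may be used by different processes, one at a time.
- **F2** [9]. A linearizable variable supporting reads and CAS can be implemented from reads and writes with $O(1)$ RMRs per operation, so that all operations return in fair histories. More generally, CAS or Load-Linked/Store-Conditional (LL/SC) can be eliminated from an algorithm at a constant-factor cost in RMR complexity.
- **F3** [3]. Every deterministic lock using reads, writes and CAS has a passage with $\Omega(\log N)$ RMRs.
- **F4** [7]. For every randomized deadlock-free $n$-process lock built from registers and CAS objects, some adaptive adversary forces $\Omega(n\log n/\log\log n)$ expected RMRs in total, with one passage per process.
- **F5** [10]. There is a randomized read/write lock with $O(\log N/\log\log N)$ expected RMRs per passage against an adaptive adversary.
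- **F6** [2]. With Fetch-And-Store or Fetch-And-Increment, there is a lock with $O(1)$ RMRs per passage.

Several of our techniques have precedents. Alistarh, Aspnes, Gilbert and Guerraoui [1] prove a lower bound for renaming by building a lock from it. Acquiring a lock on behalf of another process appears in [12], and round-robin handover is a standard way to prevent starvation. Our simulation is a software version of a linked-list directory protocol [11]. The trade-off in Section 8 adapts the hidden writes and encoding argument of Fan and Lynch [6] and of Attiya, Hendler and Woelfel [3]. The idea we believe to be new is to locate a waiting process by running the signaler's code on private copies of memory and observing which modules it tries to access.

## 4 Problem specification

Signals are numbered $0,1,2,\dots$. Signal $0$ is *public* and the others are *private*. The procedures are `Signal(j)` for $j\ge0$ and `Wait(j)` for $j\ge1$. Any process may make any call. For each $j$, there is at most one call to `Signal(j)` and at most one call to `Wait(j)`.

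**Specification 4.1 (two-signal problem).**

- *Safety.* `Wait(j)` returns only after `Signal(0)` or `Signal(j)` has been invoked.
- *Progress.* In a fair history every call to `Signal` returns, and a call to `Wait(j)` returns if `Signal(0)` or `Signal(j)` is invoked.

Let $\mu_\Pi(N)$ be the optimal worst-case number of DSM RMRs per call for this problem using $\Pi$.

Progress is required only in fair histories. A signaler may wait for the waiters, and a waiter that has been signaled may run an arbitrary blocking protocol before it returns.

## 5 Upper bound for CC model

Keep one bit $B[j]$ per signal, initially false. `Signal(j)` sets $B[j]$. `Wait(j)` reads $B[0]$ and $B[j]$ alternately until it finds one of them set.

A signaler incurs one RMR. A waiter incurs at most three: its first read of each bit, and its final read. Definition 2.1 preserves Specification 4.1, and so

$$\mu_\Pi(N)\le 4\rho_\Pi(N). \tag{1}$$

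## 6 Lower bound for DSM model

From now on, let $n=\lfloor N/3\rfloor$.

**Theorem 6.1.** Suppose that an algorithm $\mathcal A$ using $\Pi$ solves the two-signal problem for $N$ processes with at most $m$ DSM RMRs per call. Then there is an $n$-process lock using $\Pi$ with $O(m+1)$ DSM RMRs per passage.

### 6.1 Overview of proof

By F2, CAS is cheap, so it is easy to take a free lock. The hard part of mutual exclusion is for a releasing process to find someone who is waiting.

We make each process run `Wait` while it waits for the lock, and cancel that call with a private signal once it has the lock. A releasing process then performs a *dry run* of `Signal(0)`, in which it applies every step to a private copy of the variable concerned. The public signal is never really issued.

If all waiters are spinning locally, a real signaler must access the module of at least one of them. The dry run must then do the same, and the address reveals a waiter. If instead some waiter takes a remote step, it can afford to try the lock itself.

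Part 1 presents the lock and proves mutual exclusion. Part 2 shows that a dry run sees a legal history of $\mathcal A$ for as long as the lock stays free. This gives both the RMR bound and progress.

### 6.2 Proof—Part 1

Name $3n$ of the processes of $\mathcal A$ as $w_i,c_i,s_i$ for $1\le i\le n$. Lock process $q_i$ plays these three roles, and its module contains their three modules. Any remaining modules are placed arbitrarily. When we call a step of $\mathcal A$ *remote*, we refer to the original layout of $\mathcal A$.

The lock has the following additional variables.

- `Owner` holds either `held` or a pair of integers, initially $(0,1)$. For now we assume that it supports atomic CAS.
- `Count` is an integer, initially $0$.
- `Want[i]` and `Go[i]`, initially false, and `Stop[i]`, initially $0$, lie in the module of $q_i$.

The code for $q_i$ follows. Conditions are evaluated from left to right, stopping at the first false term. On line 5, $q_i$ uses the signals $i,i+n,i+2n,\dots$ in turn.

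```
Offer(k):
 1  v := Owner
 2  if v ≠ held and Want[k] and CAS(Owner, v, held) then
 3      let v = (t,h);  Stop[h] := t;  Go[k] := true

Acquire():
 4  Want[i] := true
 5  j := next unused private signal;  invoke Wait(j) as w_i
 6  Offer(i)
 7  while not Go[i] do
 8      perform the next step of w_i;  if it was remote then Offer(i)
 9  Go[i] := false;  Want[i] := false
10  invoke Signal(j) as c_i;  alternate steps of c_i and w_i
        until both calls have returned

Release():
11  t := Count + 1;  Count := t;  k := 1 + (t mod n)
12  if Want[k] then { Go[k] := true;  return }
13  CAS(Owner, held, (t,i))
14  discard all scratch copies;  put s_i in its initial state;
        invoke Signal(0) as s_i
15  while this call has not returned and Stop[i] ≠ t do
16      x := the variable accessed by the next step of s_i
17      if x lies in the module of some w_k then Offer(k)
18      if the step is remote and Owner ≠ (t,i) then return
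19      if x has no scratch copy then read x and make one
20      perform the step on the scratch copy of x
```

Lines 14–20 are the dry run, and its scratch copies are private to $q_i$. The calls and steps of the processes $w_i$ and $c_i$ form a history of $\mathcal A$, which we call the *real history*. It contains no call to `Signal(0)`. By safety, a call invoked on line 5 therefore cannot return before line 10.

We describe ownership of the lock by a token. The token rests in `Owner` when `Owner` is a pair. A successful CAS on line 2 picks it up, writing true to `Go[k]` delivers it to $q_k$, and line 13 puts it back.

**Lemma 6.2.** There is always exactly one token, and it is delivered only to a process in lines 5–8. In particular, mutual exclusion holds.

*Proof.* We use induction on the history. Only the token holder leaves the loop on line 7, clears its `Want` flag, or increments `Count`. Hence no pair is stored in `Owner` twice. Also, if `Want[k]` is true while $q_k$ lacks the token, then $q_k$ is in lines 5–8 and stays there until the token is delivered to it.

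On line 12, the caller reads `Want[k]` as true while it holds the token. Its own flag is false, so $k\ne i$ and the delivery is as claimed. If the CAS on line 2 succeeds, then the token has rested in `Owner` since line 1, because pairs do not recur. It was therefore in `Owner` when `Want[k]` was read as true, and this delivery is also as claimed. Finally, the holder clears its `Go` flag on line 9 and passes the token on exactly once, on line 12 or line 13. ∎

### 6.3 Proof—Part 2

A *free period* is a maximal interval during which `Owner` holds one particular pair. During a free period, no process executes line 10 and no `Want` flag is cleared. Lines 1–2 give the following property.

> **(∗)** If `Offer(k)` starts during a free period while `Want[k]` is true, then the period ends before that call returns.

Consider a free period that $q_i$ starts on line 13. Form a sequence $G$ from the real history up to the end of the period, or from the entire real history if the period never ends, as follows.

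- Insert the events of $s_i$ that this dry run performs during the period, at the times when they occur.
- Delete each real step on a variable $x$ that occurs after this dry run has copied $x$.

**Lemma 6.3.** $G$ is a history of $\mathcal A$. Every deleted step is a remote step taken during the period.

*Proof.* Let $W$ be the set of $k$ for which `Want[k]` is true when the period starts. Property (∗) has three consequences within the period.

(a) Only processes $w_k$ with $k\in W$ take real steps. Any other process would first have to complete line 6.

(b) After taking a remote step, $w_k$ takes no further step. It would first have to complete the `Offer` on line 8.

(c) The dry run copies no variable in the module of a process $w_k$ with $k\in W$. It would first have to complete the `Offer` on line 17.

By (a) and (c), a deleted step is remote. By (b), it is the last step of its process in the period. Thus each process $w_k$ or $c_k$ retains a prefix of its real steps. Process $s_i$ takes no real steps, and in $G$ it starts from its initial state.

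Now fix a variable $x$. The steps on $x$ in $G$ are a prefix of its real steps, followed by the steps of $s_i$ on $x$. That prefix leaves in $x$ exactly the value copied on line 19. Hence every step in $G$ has the correct response. ∎

**Lemma 6.4.** Each passage incurs $O(m+1)$ RMRs.

*Proof.* A call to `Offer` costs $O(1)$ RMRs. In one passage, each of $w_i$ and $c_i$ takes at most $m$ remote steps.

By Lemma 6.3, the dry run performs at most $m$ remote steps during its free period. After the period ends, it completes at most one more remote step, whose test on line 18 has already been made. It returns at the next remote step.

Each of these remote steps accounts for $O(1)$ RMRs of the lock. Loop iterations for steps that are not remote access only the module of $q_i$. The remaining lines cost $O(1)$. ∎

**Lemma 6.5.** The lock is starvation-free.

*Proof.* Consider a fair history of the lock in which each completed `Acquire` is followed by a `Release`. Every pending real call keeps being advanced on line 8 or line 10, so the real history is fair. By progress, line 10 always terminates. Hence every process that receives the token passes it on.

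Suppose that a free period with pair $(t,i)$, $t\ge1$, never ends. By (∗), no `Want` flag is set and no real remote step is taken during it. Thus no step is deleted in forming $G$. Moreover, `Stop[i]` never becomes $t$, and line 18 never returns. The dry run is therefore never interrupted, and $G$ is fair.

Since $G$ contains `Signal(0)`, every call in $G$ returns. In particular, the dry run ends. A process whose `Want` flag was true during the period would stay in lines 7–8 forever, with a `Wait` that never returns. So all `Want` flags are false throughout an endless free period. By (∗), this is also true of the initial period, which has no dry run.

Suppose instead that the period with pair $(t,i)$ ends. The process that ends it writes $t$ to `Stop[i]`. Earlier writes to `Stop[i]` were completed before the token moved on, and a later write requires another release by $q_i$. So the value $t$ persists until the dry run ends. In both cases, `Release` returns.

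Finally, suppose that $q_k$ never leaves lines 7–8. Then `Want[k]` stays true, so no free period is endless. The token moves forever and `Count` takes every positive value. Eventually line 11 selects $k$ and line 12 delivers the token to $q_k$, a contradiction. ∎

*Proof of Theorem 6.1.* Lemmas 6.2, 6.4 and 6.5 give the required lock, except that it applies CAS to `Owner`. Replace this variable by the implementation in F2. ∎

**Corollary 6.6.** For every $\Pi$, we have $\lambda_\Pi(N)=O(\mu_\Pi(N))$. With reads, writes, and either CAS or LL/SC, the two-signal problem needs $\Omega(\log N)$ DSM RMRs per call in the worst case.

*Proof.* Divide the $N$ processes into at most five groups of size at most $n$. Give each group the lock of Theorem 6.1, and combine the groups by a constant-size tree of two-sided locks (F1). Since $\mu_\Pi(N)\ge1$, this proves the first claim. The second follows from F2 and F3. ∎

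**Corollary 6.7.** Every randomized solution using registers and CAS objects has expected DSM RMR complexity $\Omega(\log N/\log\log N)$ against an adaptive adversary.

*Proof.* Let the solution have expected complexity $m$. Build the lock above, keeping `Owner` atomic. Lemmas 6.2, 6.3 and 6.5 hold for all coin outcomes. Fix an adaptive adversary for the lock under which each process makes at most one passage.

The real history is produced by an adaptive adversary for $\mathcal A$. This adversary executes the rest of the lock internally and tosses the coins of the dry runs itself. For each fixed $i$, the history $G$ for the dry run of $q_i$ is produced by such an adversary too, since whether a step must be deleted is known when the step is due. The adversaries' own coins can be removed by averaging.

Thus $w_i$ and $c_i$ in the real history, and $s_i$ in its history $G$, each take at most $m$ remote steps in expectation. The count in Lemma 6.4 gives $O(n(m+1))$ expected RMRs in total. Now apply F4. ∎

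## 7 Upper bound for DSM model

**Theorem 7.1.** Given an $N$-process lock with at most $\lambda$ DSM RMRs per passage, every algorithm can be simulated with overhead $O(\lambda+1)$. Outside the lock, the simulation uses only reads and writes.

*Proof.* Each process keeps private copies of variables of the simulated algorithm, and may mark a copy *exclusive*. For each simulated variable $x$, shared memory holds:

- `Val[x]`, initialized to the initial value of $x$;
- `Excl[x]`, a process ID or nil, initially nil;
- `List[x]`, a doubly linked list of processes, initially empty.

Each process also has a mailbox and an acknowledgment flag in its own module.

During a call, a process alternates between a *main thread* and a *server thread*. The server polls the mailbox, and clears it before acting on a message. It keeps running while the main thread waits for the lock. Actions on private copies are atomic, since both threads belong to one process.

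Suppose that the next simulated step of $p$ is on $x$. If $p$ has a copy of $x$, and either the copy is exclusive or the step would not change it, the main thread performs the step on the copy. Otherwise the step is *slow*, and $p$ proceeds as follows.

1. Acquire the lock.
2. If `Excl[x]` names a process $q$, send $q$ a downgrade request and await an acknowledgment. The server of $q$ marks its copy nonexclusive, writes it to `Val[x]`, and acknowledges. Set `Excl[x]` to nil.
3. Read `Val[x]`. If the step would change this value, invalidate all copies of $x$. To do so, send a message to the head of `List[x]`, if there is one, and await an acknowledgment. Each server receiving the message discards its copy and forwards the message to its successor, and the last one acknowledges. Then empty the list by resetting its head, and set `Excl[x]` to $p$.
4. Make a copy from the value read, exclusive if and only if `Excl[x]` is $p$. Perform the step on it, join `List[x]`, and release the lock.

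Before returning from a call, $p$ acquires the lock once more. It writes back its exclusive copies and clears their `Excl` entries. It then unlinks itself from the list of each variable it holds, discards its copies, and releases the lock.

*Correctness.* Let $H$ list the simulated steps in the order in which they are performed on copies, with invocations and responses at their actual times. Only the lock holder initiates messages, so at most one message is in transit. The protocol maintains two invariants.

- Every copy holds the current value of its variable in $H$, and an exclusive copy is the only copy.
- Whenever no process holds the lock, `List[x]` contains exactly the holders of copies of $x$. Also, `Excl[x]` names the exclusive holder if there is one, and otherwise `Val[x]` is current.

Indeed, a value changes only in an exclusive copy. Item 2 brings `Val[x]` up to date before a new copy is made, and item 3 removes all copies before an exclusive one is made. Item 4 and the final cleanup keep the lists accurate. Hence $H$ is a history of the simulated algorithm.

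Every process on a list is inside a call. In a fair history it therefore serves its messages, so every lock holder eventually releases the lock. By starvation-freedom, every slow step and every cleanup completes. Thus $H$ is fair.

*Cost.* We claim that every slow step is a miss in $H$.

Suppose that the step does not change $x$. Then $p$ had no copy when it acquired the lock, since with that copy the step would not have been slow. So either $p$ has not accessed $x$ in this call, or its last copy was invalidated by a process that then changed $x$.

Suppose that the step changes $x$. Since $p$ has no exclusive copy, either it has not changed $x$ in this call, or it was downgraded after its last change by a process that then accessed $x$. In every case the step is a miss.

A call with $r$ misses therefore makes at most $r+1$ passages. The extra passage is either the cleanup or belongs to a slow step not yet performed. Each slow step costs $O(1)$ further RMRs and creates one copy. That copy later costs its holder $O(1)$ RMRs, for at most one downgrade and one invalidation or cleanup. All waiting outside the lock is local. The total is $O((\lambda+1)(r+1))$. ∎

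Combining (1), Corollary 6.6 and Theorem 7.1 gives our main result.

**Theorem 7.2.** For every set $\Pi$ of primitives as in Section 2 and every $N\ge3$,

$$\rho_\Pi(N)=\Theta(\mu_\Pi(N))=\Theta(\lambda_\Pi(N)),$$

with constants independent of $\Pi$ and $N$.

The deterministic rows of the table in Section 1 now follow from F1, F3 and F6. For the randomized row, simulate the algorithm of Section 5 using the lock of F5. Each call makes at most four passages, and we pad it with empty passages to exactly four. Each call then corresponds to four fixed passages of its process, so its expected cost is $O(\log N/\log\log N)$. This matches Corollary 6.7.

## 8 Additional complexity bounds

### 8.1 One call per process, with a slow signaler

The lower bound for reads and writes survives two relaxations: a polynomial budget for the public signaler, and amortization over everyone else. Consider the *one-shot* problem with fixed roles. For $1\le i\le n$, process $w_i$ may call only `Wait(i)`, $c_i$ only `Signal(i)`, and $s_i$ only `Signal(0)`. At most one $s_i$ participates.

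**Theorem 8.1.** Let $a,f\ge1$ be integers. Suppose that a deterministic read/write algorithm solves the one-shot problem in the DSM model, and that:

- `Signal(0)` incurs at most $f$ RMRs;
- in every history without `Signal(0)`, the total number of RMRs is at most $a$ times the number of participants.

Then $a\ge\frac15\log_2\frac{n}{36f}$.

We schedule a sequence of waiters so that each is invisible to its predecessors. A cheap algorithm admits few such executions. On the other hand, the signaler must be able to find the last waiter, so each execution nearly determines the sequence. Comparing the two counts gives the bound.

**Teams.** *Team $i$* consists of $w_i$ and $c_i$. A step of the team is *internal* if it accesses one of their two modules, and *external* otherwise. Every external step is an RMR.

We run a team in two phases. In phase 1, $w_i$ invokes `Wait(i)` and takes steps without $c_i$. This phase ends at the first moment from which $w_i$, running alone, would take no further external step. In phase 2, $c_i$ invokes `Signal(i)`, and the two alternate steps until both return. As long as no one else accesses the team's modules, its behavior is determined by the responses to its external steps.

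**Diagrams.** For certain sequences $\sigma$ of teams we build a directed graph $D(\sigma)$, called a *diagram*. It has a vertex for each external step, recording the step and its response, and a *finish* vertex for each team. It does not record the order of $\sigma$.

The external steps on each variable are divided into numbered *batches*. The last batch is *open* and contains only reads, possibly none. Every other batch is *closed*. A closed batch has a distinguished write, its *winner*, and a *commit* vertex.

We start from the empty sequence. Team $i$ may be appended to $\sigma$ if it is not in $\sigma$ and no step of $D(\sigma)$ accesses its modules. Sequences obtained in this way are *admissible*. To append the team, repeat the following.

1. Create a vertex $e$ for the team's next external step, or for its finish. If its previous external step was a read, add an edge from that read to $e$. If it was a write, add an edge from the commit of that write's batch to $e$. Stop if $e$ is the finish.
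2. Let $x$ be the variable of $e$. If $x$ lies in a module of a team in $\sigma$, add an edge from that team's finish to $e$.
3. Put $e$ in the first batch of $x$ that is either open or has no path from its commit to $e$.
4. If this batch is closed, add an edge from $e$ to its commit. If it is open and $e$ is a write, close it with winner $e$, create its commit with edges from all its members, and start a new open batch.

A read in batch $b>1$ returns the value written by the winner of batch $b-1$. A read in batch 1 returns the initial value of $x$, unless $x$ belongs to a team in $\sigma$. In that case it returns the value of $x$ when that team finishes.

The graph stays acyclic. New vertices start as sinks, and item 3 ensures that the edge to an existing commit closes no cycle. Item 3 also gives the following property.

> **(∗∗)** A step in batch $b$ of $x$ is reachable from the commits of all earlier batches of $x$.

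A diagram yields a history as follows. Traverse it in a topological order, chosen by a rule that depends only on the diagram. At a step or finish vertex, perform the team's preceding internal steps, and then the step itself if it is a read. At a commit, perform the writes of the batch, with the winner last.

The edges from items 1 and 4 preserve each team's program order. Those from item 2 keep other processes out of its modules until it finishes. By (∗∗) and item 4, each read occurs after the previous commit of its variable and before the commit of its own batch, if any. So it returns the specified value.

This also gives a history when the last team is only partly inserted, and in that history all earlier teams finish. Hence a diagram with $k$ teams has at most $2ak$ external steps. Moreover, phase 2 cannot continue forever with internal steps, since that would give a fair history violating progress. So every insertion terminates.

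Let $\ell=\lfloor n/(4a+2)\rfloor$.

**Lemma 8.2.** There are at most $\binom n\ell16^{a\ell}$ diagrams with $\ell$ teams.

*Proof.* Label each winner with the size of its batch, and every other external step with $0$. We reconstruct the diagram from its set of teams and a list of these labels.

The decoder maintains a set $U$ of reconstructed vertices, closed under predecessors. A vertex outside $U$ is *ready* if all its predecessors are in $U$. The decoder can identify the ready vertices. It computes each team's next vertex from the team's earlier responses, and items 1 and 2 give that vertex's predecessors. A commit is ready exactly when $U$ contains the winner and as many members of the batch as the winner's label states.

The decoder adds the first ready vertex in a fixed order. If this vertex is a step on $x$, it takes the next label from the list. By (∗∗), the commits of all earlier batches of $x$ are in $U$. The commits of the step's own batch and of later batches are its descendants, and so are not in $U$. Its batch number is therefore one more than the number of commits of $x$ in $U$. This also determines its response.

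Since the diagram is acyclic, the decoder recovers all of it when the labels are listed in the order requested. With $R=2a\ell$, there are at most $R$ labels and their sum is at most $R$. After padding with zeros to length $R$, there are at most $\binom{2R}{R}\le16^{a\ell}$ lists. ∎

**Lemma 8.3.** A diagram with $k\le\ell$ teams arises from at most $(2f)^k$ admissible sequences.

*Proof.* Let $H$ be the history of the diagram. Since $2ak<n$, some $s_h$ has a module that is not accessed in $H$. Let the first such process $s$ run `Signal(0)` alone after $H$. All other calls have returned, so this call returns too.

Call a team *exposed* if $s$ accesses a variable that lies in the team's modules, or that was last written in $H$ by the team. Only remote steps of $s$ expose teams, and each exposes at most two. So the diagram determines a set of at most $2f$ exposed teams.

We claim that the last team $i$ of any sequence giving this diagram is exposed. Suppose not, and delete phase 2 of team $i$ from $H$. No other team accesses its modules. No other team reads a value it wrote, since their reads were assigned their sources before team $i$ was inserted. Hence what remains is a history. As team $i$ is not exposed, $s$ runs after this history exactly as it does after $H$.

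Now let $w_i$ run alone. Its state and its team's modules are as they were at the end of phase 1. It therefore takes only internal steps, the same ones it would take if $s$ had never run. By safety it does not return. The resulting history is fair and contains `Signal(0)`, which contradicts progress.

Thus there are at most $2f$ choices for the last team. Removing that team's vertices, and the commits of the batches it won, recovers the diagram of the preceding sequence. The lemma follows by induction. ∎

*Proof of Theorem 8.1.* An admissible sequence of length $k<\ell$ excludes at most $k+2ak\le n/2$ teams from being appended. So there are at least $(n/2)^\ell$ admissible sequences of length $\ell$. If $\ell\ge1$, the two lemmas give

$$\left(\frac n2\right)^{\ell}\le\left(\frac{\mathrm e\,n}{\ell}\right)^{\ell}16^{a\ell}(2f)^{\ell}.$$

Hence $\ell\le4\mathrm e f\,16^a$, which also holds if $\ell=0$. Since $4a+2\le3\cdot2^a$,

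$$n<(4a+2)(\ell+1)\le36f\cdot32^a.\qquad∎$$

The trade-off is tight, even without fixed roles or a limit on the number of calls.

**Theorem 8.4.** For every integer $1\le f\le N$, the two-signal problem has a read/write DSM solution in which `Signal(0)` costs $O(f)$ RMRs and every other call costs $O(1+\log(N/f))$.

*Proof.* Divide the processes into $f$ groups of size at most $\lceil N/f\rceil$. Each group has a flag, a doubly linked list of pending waits, and a lock. The lock is the tree of F1 for the group, topped by a two-sided lock whose other side is reserved for `Signal(0)`. To *wake* a call `Wait(j)` by $p$ is to set a bit, indexed by $j$, in the module of $p$.

`Wait(j)` writes its caller's ID to `Who[j]`, and then returns if $B[j]$ is set. Otherwise it reads the group's flag under the lock, and joins the list if the flag is clear. If the flag was set, it returns. If not, it spins until woken. It then takes the lock again, unlinks itself, wakes the head of the list if the flag is set, releases the lock, and returns.

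For $j\ge1$, `Signal(j)` sets $B[j]$, reads `Who[j]`, and wakes the waiter if there is one. This is the single-waiter handshake of [8], in which at least one side sees the other's write. `Signal(0)` visits each group and, under its lock, sets the flag and wakes the head of the list.

Once a flag is set, no one joins that list and each successive head is woken, so the list drains. A waiter returns only after one of its signals has been invoked. The RMR bounds follow from F1. ∎

### 8.2 One spin variable

A *simple await* is a loop that rereads one variable until its value satisfies a given predicate. Define the *charge* of a call as the number of its steps outside simple awaits, plus the number of simple awaits it starts, plus the number of misses inside them.

**Theorem 8.5.** Every read/write algorithm has a read/write simulation that satisfies conditions 1 and 2 of Definition 2.1, and in which a call of charge $r$ incurs $O(r+1)$ DSM RMRs.

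*Proof.* We combine F2 with a result from [8, Section 7]. There, blocking on a single signal is solved with reads and writes in $O(1)$ DSM RMRs per process, with neither the signaler nor the waiters known in advance.

Represent each variable by a CAS pointer to a record. A record contains an immutable value and a fresh single-signal instance. Records are never reused.

A read follows the pointer, and is linearized when it reads the pointer. A write of $v$ reads the current record $b$. If $b$ contains $v$, the write is linearized at that pointer read. Otherwise the writer makes one CAS attempt to install a new record containing $v$. If the attempt succeeds, the write is linearized there and the writer issues the signal of $b$. If it fails, the write is linearized immediately before the CAS that replaced $b$.

A simple await reads the current record $b$. If the predicate is false, it waits for the signal of $b$ and repeats. Each iteration costs $O(1)$ RMRs. Another process changes the variable between consecutive iterations, so each read after the first is a miss.

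In a fair history, a process stays blocked on $b$ only if $b$ is never replaced. We then give it infinitely many hits in the simulated history, which makes that history fair. ∎

The algorithm of Section 5 is a single loop on two variables. By Corollary 6.6, Theorem 8.5 does not extend to such loops.

## 9 Per-Call vs. Total RMRs

Our bounds concern what one call must pay. They do not imply an $\Omega(\log N)$ gap in the total number of RMRs, and so they do not subsume the amortized theorem of [8]. Theorem 8.1 permits amortization over all other participants, but it still limits the public signaler. It gives nothing when that signaler may spend a linear number of RMRs.

The assumption that a call starts with an empty cache matters for Theorem 7.1. A simulated process gives up its copies before it returns, because afterwards it can no longer forward invalidations. For problems with one call per process, this is just the usual assumption that caches are initially empty. If copies survive between calls at no cost, the linear worst-case bound for polling in [8] applies.

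The simulation is blocking, and so it does not preserve wait-freedom. Its overhead is optimal as a worst-case ratio, which is attained by calls with $O(1)$ misses. We have not shown that a call with $r$ misses can be forced to pay $\Omega(r\lambda_\Pi(N))$ RMRs when $r$ is large.

## 10 Conclusion

The CC and DSM models remain separated when every waiter blocks and cooperates until it returns. Measured per call, with initially empty caches and unrestricted variables, the largest possible separation is the RMR complexity of mutual exclusion in the DSM model. Waiting for one of two signals attains it for every set of primitives in our model. For deterministic algorithms using reads, writes and CAS, the factor is $\Theta(\log N)$. Stronger primitives reduce it to a constant exactly when they admit a constant-RMR lock.
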